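# Random averages of the steepest descent and Orthomin steps: lower bounds in the presence of outlying eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascher, van den Doel, Huang and Svaiter observed that gradient descent becomes much faster when its step size is a random convex combination of the steepest descent and Orthomin steps. We prove limits on this speedup. They hold for positive definite matrices with at least two fixed, distinct large eigenvalues and an arbitrary remaining spectrum sufficiently far below them. The initial residual must have nonzero components for two of the large eigenvalues and for the smallest one.

With uniformly distributed weights, the asymptotic number of steps per digit is almost surely at least of order $\kappa^\gamma$ for some $\gamma>1/2$, where $\kappa$ is the condition number. If the large eigenvalues are widely separated, $\gamma=3/5$ is allowed. If instead the density of the weight $c$ is bounded by a multiple of $c$, the order is exactly $\kappa$, although the step sizes never settle into a cycle. For uniform weights in three variables we also prove an upper bound $\kappa^{\gamma'}$ with $\gamma'<1$.

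**Mathematics Subject Classification.** 65F10, 60J20.

**Keywords and phrases.** Gradient descent, random step size, Orthomin, condition number, lower bound.

## 1. Introduction

Integrating a gradient flow to steady state by forward Euler is slow unless some steps far exceed the absolute stability limit. Randomizing a greedy step size rule is a simple way to produce such steps. The question is how often it produces them.

Consider $A\mathbf x=\mathbf b$, where $A$ is symmetric positive definite with condition number $\kappa$, and the iteration $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf r_k$, $\mathbf r_k=\mathbf b-A\mathbf x_k$. The steepest descent (SD) and Orthomin (OM) steps are averaged as

$$
\alpha_k=c_k\frac{\mathbf r_k^T\mathbf r_k}{\mathbf r_k^TA\mathbf r_k}+(1-c_k)\frac{\mathbf r_k^TA\mathbf r_k}{\mathbf r_k^TA^2\mathbf r_k},\tag{1.1}
$$

with independent, identically distributed weights $c_k\in[0,1]$. Uniform weights give the method RSDOM of Ascher, van den Doel, Huang and Svaiter [2]. We allow any law with a density $g$ satisfying

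$$
g(c)\le Kc^{a-1},\qquad 0<c\le1,\tag{1.2}
$$

for some $K,a>0$. Thus RSDOM has $a=1$.

The step (1.1) lies between $1/\|A\|$ and the SD step, which minimizes $\|\mathbf r_{k+1}\|_{A^{-1}}$. Hence

$$
\|\mathbf r_{k+1}\|_{A^{-1}}\le(1-1/\kappa)\|\mathbf r_k\|_{A^{-1}}.\tag{1.3}
$$

We define the asymptotic cost $N_\infty$ by $\limsup_k\|\mathbf r_k\|^{1/k}=e^{-1/N_\infty}$. Then $N_\infty\le\kappa$.

In experiments RSDOM does much better than this. On four successively refined Poisson problems in [2] it takes 57, 126, 311 and 682 steps, against 167, 702, 2859 and 11517 for SD. The authors note the absence of a sharper theory. They conclude that a convergent gradient method becomes significantly faster than SD once it avoids cycling step sizes, such as those established for SD by Akaike [1].

Random relaxation of the SD step goes back to Raydan and Svaiter [10], and the dynamics of the faster methods were explored further in [12]. Step sizes built from bounds on the spectrum can attain the order $\sqrt\kappa$ of conjugate gradients (CG) [3, 9]. For the Barzilai–Borwein method, the worst-case rate is studied in [5, 13], and failure of superlinear convergence on an open set of problems is proved in [4]. The examples in [4, 5] rest on fixed points or cycles of a deterministic map, which random weights destroy. For RSDOM we know of no earlier lower bound beyond the worst-case order $\sqrt\kappa$ common to all Krylov methods [8].

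We scale $A$ to norm one and assume that its distinct eigenvalues consist of

$$
\text{outliers } 1=\lambda_1>\dots>\lambda_d,\quad d\ge2,\qquad\text{and a nonempty bulk in }(0,\varepsilon].\tag{1.4}
$$

The outliers are fixed, and $\varepsilon$ is a sufficiently small constant that does not depend on $\kappa$. The dimension, the multiplicities and the bulk are arbitrary. We call $\mathbf r_0$ *regular* if it has nonzero components in the eigenspace of the smallest eigenvalue and in those of at least two outliers.

In Section 2 we show, under (1.2) and (1.4) and for every regular $\mathbf r_0$, that $N_\infty$ is almost surely at least of order $\kappa^{\min(1,\,a/2+\eta)}$. Here $\eta>0$ depends on the outliers and on the law of the weights. In particular, RSDOM does not attain the order of CG. If $c_k$ is the mean of two uniform draws, or is uniform on $[0.01,1]$, then (1.2) holds with $a=2$ and the method has the same order as SD. Its step sizes do not cycle, so avoiding cycles does not by itself improve the order.

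In Section 3 we return to uniform weights. We obtain the exponent $3/5$ for widely separated outliers, and an upper bound with exponent below one in three variables. Section 4 contains conclusions.

## 2. Systems with outlying eigenvalues

A very long step requires all outlier components of the residual to be very small at once. Making the last one small requires a small weight, and this accounts for the exponent $a/2$. We show that a second outlier component, when small, tends to recover. Suppressing it as well costs an additional power.

The use of negative moments to express such recovery is familiar from stochastic persistence in population dynamics [6, 11]. Drift conditions over a state-dependent number of steps are treated in [7]. We prove what is needed directly.

Throughout, $C$ denotes positive constants that may depend on the outliers, the law of the weights and the exponents in use. They never depend on $\varepsilon$, the bulk, the dimension or $\mathbf r_0$. Put $\theta=\lambda_d/2$ and assume $\varepsilon\le\theta/2$.

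### 2.1. Properties of one random step

Let $\mu_k$ be the probability measure that assigns to each eigenvalue the squared norm of the corresponding component of $\mathbf r_k/\|\mathbf r_k\|$. These measures form a Markov chain. In order to take limits later, we also allow an atom at zero.

For a state $\mu$, let $\rho$ and $\rho_2$ be its first two moments, and suppose $\sigma^2=\rho_2-\rho^2>0$. One step is

$$
\alpha=\frac{\rho}{\rho_2}+cW,\quad W=\frac{\sigma^2}{\rho\rho_2},\quad \beta=\frac1\alpha,\qquad d\mu'=\frac{(\lambda-\beta)^2}{h}\,d\mu,\tag{2.1}
$$

where $h=\sigma^2+\Delta^2$ and $\Delta=\beta-\rho$. Note that

$$
\rho_2\le\rho\le\beta\le1,\qquad 0\le\Delta\le\sigma^2/\rho,\qquad h\le1,\qquad W\ge\sigma^2 .
$$

Write $p_0$ for the mass of the bulk and $p_1,\dots,p_d$ for the masses of the outliers. Define

$$
v=1-\max_{0\le i\le d}p_i,\qquad D=p_0\max_{1\le i<j\le d}p_ip_j .
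$$

The $d+1$ groups of eigenvalues are separated by a fixed distance, and each has diameter at most $\varepsilon$. Therefore

$$
D\le v\le1-p_0,\qquad D\le(1-p_0)^2,\qquad v/C\le\sigma^2\le v+\varepsilon^2.\tag{2.2}
$$

Since the weights have a density, $D_0>0$ implies that almost surely $D_k>0$ for all $k$.

We first show that $\mu'$ has mass on both sides of $\beta$. This replaces Akaike's monotonicity of the variance under SD. From (2.1),

$$
\Delta=(1-c)\frac{\beta\sigma^2}{\rho_2},\qquad \int\lambda(\lambda-\beta)\,d\mu=c\,\frac{\beta\sigma^2}{\rho}.
$$

Consequently

$$
U:=\int(\lambda-\beta)_+\,d\mu\ge\frac{c\beta\sigma^2}{\rho},\qquad L:=\int(\beta-\lambda)_+\,d\mu=U+\Delta\ge\max(\sigma^2,\Delta).
$$

The Cauchy–Schwarz inequality and $\rho^2h\le\rho^2\sigma^2+\sigma^4\le\sigma^2$ now give

$$
\mu'(\lambda<\beta)\ge\frac{L^2}{h}\ge\frac{\sigma^2}2,\qquad \mu'(\lambda>\beta)\ge\frac{U^2}h\ge c^2\beta^2\sigma^2.\tag{2.3}
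$$

For $p_0>0$ and two different outliers, the product $p_0p_ip_j$ is multiplied in one step by

$$
M_{ij}=\frac{p_0'}{p_0}\,\frac{(\lambda_i-\beta)^2(\lambda_j-\beta)^2}{h^2}.
$$

This expression is defined even if $p_j=0$.

**Lemma 2.1.** *Let $0<s<1/2$, $q\ge0$ and $q+s<a/2$. If $p_0>0$ and $v>0$, then*

$$
\mathbb E\big[M_{ij}^{-s}(v'/v)^{-q}\big]\le C\sigma^{2s}.
$$

*If $D>0$, the same bound holds with $D'/D$ in place of $M_{ij}$.*

*Proof.* The last statement follows by choosing the pair that attains the maximum in $D$. We split the expectation in two.

1. Suppose $\beta\le\theta$. By (2.3), $p_0'\ge L^2/h\ge\sigma^2/2$. Also $1-p_0'\ge\theta^2(1-p_0)$. Hence $v'\ge\min(p_0',1-p_0')\ge v/C$.

   Since $\beta\le\rho/c$ and $\rho_2\ge2\rho\sigma$, we have $\Delta\le\sigma/(2c)$. Distinguishing $\Delta\le\sigma$ from $\sigma<\Delta\le1$ gives
   $$
   M_{ij}\ge\theta^4\frac{L^2}{h^3}\ge\frac{\theta^4}8\min(\sigma^{-2},\Delta^{-2})\ge\frac{\theta^4c^2}{8\sigma^2}.
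   $$
   This part contributes at most $C\sigma^{2s}\,\mathbb E c^{-2s}\le C\sigma^{2s}$.

2. Suppose $\beta>\theta$. No group has points on both sides of $\beta$, so (2.3) gives
   $$
   v'\ge c^2\sigma^2/C.\tag{2.4}
   $$
   In particular $v'/v\ge c^2/C$. Moreover $p_0'/p_0\ge\theta^2/(4h)$, and at least one of $|\lambda_i-\beta|$, $|\lambda_j-\beta|$ exceeds $1/C$. For every outlier there is a real number $y_l$, independent of $c$, with
   $$
   |\lambda_l-\beta|=\lambda_l\beta\,|\alpha-1/\lambda_l|\ge\theta^2W|c-y_l| .
   $$
   It follows that
   $$
   M_{ij}^{-s}(v'/v)^{-q}\le Ch^{3s}W^{-2s}c^{-2q}\big(|c-y_i|^{-2s}+|c-y_j|^{-2s}\big).
   $$
   The condition $\beta>\theta$ forces $c\le T:=\min(1,1/(\theta W))$. By scaling, and because $2s<\min(1,a-2q)$,
   $$
   \sup_{y\in\mathbb R}\int_0^Tc^{a-2q-1}|c-y|^{-2s}\,dc\le CT^{a-2q-2s}.
   $$
   If $\rho\ge\theta/2$, then $h\le C\sigma^2$. As $W\ge\sigma^2$, the contribution is at most $C\sigma^{2s}$.

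   If $\rho<\theta/2$, this part is empty unless $\sigma^2/\rho>\theta/2$. In that case $W\ge\sigma^2/\rho^2\ge\theta^2/(4\sigma^2)$, and the contribution is at most $CW^{-(a-2q)}\le C\sigma^{2s}$. □

### 2.2. Recovery of a small component

Suppose that $\mu$ is supported on $\{0,\lambda_i\}$, and let $x=p_i/p_0$. Then (2.1) becomes

$$
\lambda_i\alpha_k=1+c_k/x_k,\qquad x_{k+1}=c_k^2/x_k.\tag{2.5}
$$

An infinitesimal component at another outlier $\lambda_j=\lambda\lambda_i$ is multiplied at each step by $1-\lambda(1+c_k/x_k)$. Accordingly, set

$$
G_n=\prod_{k<n}\big|1-\lambda(1+c_k/x_k)\big|^{-2s}.
$$

We call $s$ *admissible* if $0<2s<\min(1,a)$ and

$$
\mathbb E\big[G_n\mathbf 1_{\{x_n\in I\}}\big]\to0\tag{2.6}
$$

for every ratio $\lambda=\lambda_j/\lambda_i\ne1$, every $x_0>0$ and every compact interval $I\subset(0,\infty)$.

**Lemma 2.2.** *For $\lambda>1$, (2.6) holds for every $s>0$. All sufficiently small $s>0$ are admissible.*

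*Proof.* For $\lambda>1$ we have $|1-\lambda(1+c_k/x_k)|\ge\lambda(x_{k+1}/x_k)^{1/2}$. Thus $G_n\le\lambda^{-2sn}(x_0/x_n)^s$, which gives (2.6).

Let $\lambda<1$. The multiplier has the form $(1-\lambda)(1-c/y)$ with $y>0$. Splitting the integral at $|c-y|=y/2$ and using (1.2) shows that $\sup_y\mathbb E|1-c/y|^{-1/2}<\infty$. For $B>0$ put

$$
Y_k=\min\big(B,\ \log|1-\lambda(1+c_k/x_k)|\big).
$$

The negative part of $Y_k$ has expectation at most some $C_0$ independent of $B$, $k$ and $x_0$. Take $B=4C_0+2$.

By (2.5), $\log x_k$ equals $(-1)^k\log x_0$ plus an alternating sum of the $k$ variables $2\log c_l$, which have finite positive variance. By the central limit theorem, the probability that $x_k$ lies in a given compact interval tends to zero, uniformly in $x_0$.

If $x_k$ is sufficiently small, then $Y_k=B$ with conditional probability at least $3/4$. If $x_k$ is large, then $x_{k+1}\le1/x_k$ is small. Hence for all large $k$, uniformly in $x_0$,

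$$
\mathbb E(Y_k+Y_{k+1})\ge B/2-2C_0=1 .
$$

We can therefore fix $n$ so that $S=\sum_{k<n}Y_k$ satisfies $\mathbb ES\ge1$ for every $x_0$. Also $S\le nB$ and $\mathbb Ee^{-S/2}\le C$. Taylor expansion gives

$$
\mathbb EG_n\le\mathbb Ee^{-2sS}\le1-2s+Cs^2<1
$$

for small $s$, uniformly in $x_0$. The Markov property yields $\mathbb EG_k\to0$. □

Next we transfer this recovery to the actual iteration.

**Proposition 2.3.** *Let $s$ be admissible. There are $\delta,\varepsilon_0>0$ and an integer $N$ such that, whenever $\varepsilon\le\varepsilon_0$ and $0<D_0\le\delta$, some $n\in\{1,\dots,N\}$, depending on $\mu_0$, satisfies*

$$
\mathbb E(D_n/D_0)^{-s}\le1/2.\tag{2.7}
$$

*Proof.* Otherwise there is a sequence of initial states with $\varepsilon\to0$ and $D_0\to0$, whose $l$th member violates (2.7) for all $n\le l$. Pass to a subsequence along which the masses converge to $\bar p_0,\dots,\bar p_d$ and the maximizing pair $\{i,j\}$ is fixed. The limit state $\bar\mu$ has its bulk at zero.

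If $\bar\mu$ is a point mass, then $\sigma\to0$, and Lemma 2.1 gives (2.7) with $n=1$.

Otherwise, drive all chains with the same weights. Almost surely the chain started at $\bar\mu$ never becomes a point mass. So for each fixed number of steps, the moments, step sizes and mass multipliers converge to those of this limit chain. Iterating Lemma 2.1 with $q=0$ and an exponent slightly larger than $s$ shows that $(D_n/D_0)^{-s}$ is uniformly integrable for fixed $n$. We may thus pass to the limit in expectations. Since $D_0\to0$, two cases remain.

1. *$\bar p_0=0$.* The limit chain is the iteration on the outliers alone. By (1.3), its residuals satisfy $\|\bar{\mathbf r}_n\|\le C(1-\lambda_d)^n\|\bar{\mathbf r}_0\|$. In this chain $\beta\ge\rho\ge2\theta$, $h\le C\sigma^2$, and the largest product of two outlier masses is at least $v/d^2$. The limiting multiplier of $p_0$ is $\beta^2/h=\|\bar{\mathbf r}\|^2/\|\bar{\mathbf r}'\|^2$. Applying (2.4) to the last step gives
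   $$
   \lim\frac{D_n}{D_0}\ge\frac{\|\bar{\mathbf r}_0\|^2}{\|\bar{\mathbf r}_{n-1}\|^2}\cdot\frac{\beta_{n-1}^2}{h_{n-1}}\cdot\frac{c_{n-1}^2\sigma_{n-1}^2}{C}\ge\frac{c_{n-1}^2}{C(1-\lambda_d)^{2n}}.
   $$
   The moment of order $-s$ of the right side tends to zero as $n\to\infty$.

2. *$\bar\mu$ is supported on zero and one outlier.* That outlier belongs to the maximizing pair, so call it $\lambda_i$. The limit chain is (2.5). With $\chi(x)=x/(1+x)^3$,
   $$
   \limsup\,(D_n/D_0)^{-s}\le Z_n:=\prod_{k<n}M_{ij,k}^{-s}=G_n\big(\chi(x_0)/\chi(x_n)\big)^s,
   $$
   where the multipliers are those of the limit chain. Its variance $\lambda_i^2x/(1+x)^2$ is small outside a large compact interval $I$. Lemma 2.1 therefore gives
   $$
   \mathbb EZ_{n+1}\le\tfrac12\mathbb EZ_n+C\,\mathbb E\big[G_n\mathbf 1_{\{x_n\in I\}}\big].
   $$
   By (2.6), $\mathbb EZ_n\to0$.

In either case some fixed $n$ satisfies (2.7) far enough along the sequence, a contradiction. □

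### 2.3. Slowness of the random averages

Let $\xi_k$ be the norm of the component of $\mathbf r_k$ that belongs to the smallest eigenvalue $1/\kappa$. It is nonincreasing, and $\|\mathbf r_k\|\ge\xi_k$.

**Theorem 2.4.** *Fix the outliers and a law satisfying (1.2). Let $s$ be admissible, and let $0<\gamma\le1$ with $\gamma<a/2+s$. There are $\varepsilon_0,C>0$ such that the following holds for every matrix (1.4) with $\varepsilon\le\varepsilon_0$ and every regular $\mathbf r_0$.*

1. *For all $n\ge1$ and $0<tol<1$,*
   $$
   \mathbb P\Big(\min_{k\le n}\|\mathbf r_k\|\le tol\cdot\xi_0\Big)\le\frac{C\,(n+D_0^{-a/2})}{\kappa^{\gamma}\log(1/tol)}.
   $$
2. *Almost surely $N_\infty\ge\kappa^\gamma/C$.*
3. *Almost surely there is no period $l\ge1$ for which $\alpha_k-\alpha_{k-l}\to0$.*
4. *For RSDOM some $\gamma>1/2$ is allowed. If $a\ge2$, then $\gamma=1$ is allowed, and almost surely $\kappa/C\le N_\infty\le\kappa$.*

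*Proof.* We begin with a moment bound. Define stopping times by $\tau_0=0$ and $\tau_{l+1}=\tau_l+n$. Here $n$ is the least index given by Proposition 2.3 for the state at time $\tau_l$ if $D_{\tau_l}\le\delta$, and $n=1$ otherwise. That proposition and Lemma 2.1 give

$$
\mathbb ED_{\tau_{l+1}}^{-s}\le\tfrac12\mathbb ED_{\tau_l}^{-s}+C,\qquad \mathbb E\sum_{\tau_l\le k<\tau_{l+1}}D_k^{-s}\le C\,\mathbb ED_{\tau_l}^{-s}.
$$

Since $\tau_n\ge n$,

$$
\sum_{k<n}\mathbb ED_k^{-s}\le C(n+D_0^{-s}).\tag{2.8}
$$

Put $q=\max(0,\gamma-2s)$, so that $q+s<a/2$, and let $V_k=D_k^{-s}v_k^{-q}$. Let $\mathcal F_k$ be generated by $c_0,\dots,c_{k-1}$. After decreasing $\varepsilon_0$, Lemma 2.1 and (2.2) give

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]\le C(v_k+\varepsilon^2)^sV_k\le\tfrac12V_k+CD_k^{-s}.
$$

Indeed, the factor $C(v_k+\varepsilon^2)^s$ is at most $1/2$ unless $v_k$ exceeds a fixed positive number. By (2.2) we also have $(1-p_{0,k})^{-\gamma}\le V_k$ and $V_0\le D_0^{-a/2}$. Summing over $k$ and using (2.8) yields

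$$
\sum_{k<n}\mathbb E(1-p_{0,k})^{-\gamma}\le C(n+D_0^{-a/2}).\tag{2.9}
$$

1. We have $\beta_k-1/\kappa\ge\rho_k-1/\kappa\ge\theta(1-p_{0,k})$, where $\rho_k$ is the mean of $\mu_k$. Since $\log(1+t)\le t^\gamma/\gamma$,
   $$
   \log\frac{\xi_k}{\xi_{k+1}}=\log\Big(1+\frac{1/\kappa}{\beta_k-1/\kappa}\Big)\le C\kappa^{-\gamma}(1-p_{0,k})^{-\gamma}.
   $$
   Thus (2.9) gives
   $$
   \mathbb E\log(\xi_0/\xi_n)\le C\kappa^{-\gamma}(n+D_0^{-a/2}).\tag{2.10}
   $$
   The claim follows from Markov's inequality.

2. Let $X=\liminf_n n^{-1}\log(\xi_0/\xi_n)\ge0$. Applying (2.10) from time $k$ onward and using Fatou's lemma gives $\mathbb E[X\mid\mathcal F_k]\le C\kappa^{-\gamma}$ for every $k$. These conditional expectations converge almost surely to $X$. Hence $1/N_\infty\le X\le C\kappa^{-\gamma}$.

3. By (2.8) and Fatou's lemma, almost surely there is a rational $\eta>0$ such that $D_k\ge\eta$ infinitely often. At such times $W_k\ge\eta/C$. Because $c_k$ has a density, there is $\eta'>0$, depending on $\eta$, such that at these times $\mathbb P(|\alpha_k-\alpha_{k-l}|\ge\eta'\mid\mathcal F_k)\ge1/2$. Apply the conditional Borel–Cantelli lemma for each $\eta$ and $l$.

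4. This follows from Lemma 2.2, Part 2 and (1.3). □

**Remark 2.5.** For $a\ge2$, (2.9) and $\alpha_k\le1/(\lambda_d(1-p_{0,k}))$ give $\mathbb E\sum_{k<n}\alpha_k\le C(n+D_0^{-a/2})$. In the long run, the expected artificial time therefore advances at most a constant factor faster than with steps at the forward Euler stability limit, however large $\kappa$ is.

## 3. Uniformly distributed weights

In this section $c_k$ is uniform on $[0,1]$, as in [2].

### 3.1. An explicit exponent

**Theorem 3.1.** *There is an absolute constant $\lambda_*>0$ such that, if $\lambda_{j+1}/\lambda_j\le\lambda_*$ for all $j<d$, then Parts 1–3 of Theorem 2.4 hold for RSDOM with $\gamma=3/5$.*

*Proof.* By Lemma 2.2 it suffices to prove (2.6) for all sufficiently small $\lambda$, with one fixed $\nu=2s$ slightly larger than $1/5$. Constants in this proof do not depend on $\lambda$.

Put $\ell=\lambda/(1-\lambda)$ and $z=(x/\ell)^{1/2}$. The chain (2.5), weighted by the factors of $G_n$, has the transition operator

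$$
\mathcal K\Phi(z)=(1-\lambda)^{-\nu}\int_0^1|1-c/z^2|^{-\nu}\,\Phi\Big(\frac c{\ell z}\Big)\,dc .
$$

We shall find $\Phi>0$ such that $\Phi-\mathcal K\Phi$ is bounded below by a positive constant on each compact interval. Telescoping then gives $\sum_n\mathbb E[G_n(\Phi-\mathcal K\Phi)(z_n)]\le\Phi(z_0)$, which implies (2.6).

Define

$$
\psi(t)=\min(1,t^{\nu-1}),\qquad\varphi(z)=\int_0^1|1-c/z^2|^{-\nu}\psi(c/z)\,dc .
$$

The function $\varphi$ is bounded, and $1\le\varphi(z)\le1+Cz^{-2}$ for $z\ge1$.

1. *An estimate for $z\le1$.* The substitution $c=zt$, followed by $u=z/t$ on $t>1$, gives
   $$
   \varphi(z)=z^{1+\nu}\left[\frac{z^{1-\nu}+(1-z)^{1-\nu}}{1-\nu}+\int_{z^2}^z\frac{(1-u)^{-\nu}}u\,du\right].
   $$
   Using $(1-u)^{-\nu}\le1+\nu u/(1-u)$, we obtain
   $$
   \varphi(z)\le z^{1+\nu}\big(B+\log(1/z)\big)\le\frac{e^{2\nu B-1}}{2\nu}\,z^{1-\nu},\qquad B=\frac{2^\nu}{1-\nu}+\nu\log2.\tag{3.1}
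   $$
   The first inequality also shows that $\varphi(z)\le Cz$ for all $z>0$. At $\nu=1/5$ we have $B<1.575$, and
   $$
   \frac{e^{2\nu B-1}}{2\nu}<1.73<2-\nu.\tag{3.2}
   $$

2. *The integral $F=\int_0^\infty(\varphi-1)\,dz$.* If $\psi$ were replaced by $1$, the substitution $u=c/z^2$ would give
   $$
   \frac13\int_0^\infty\big(|1-u|^{-\nu}-1\big)u^{-3/2}\,du=\frac{\mathrm B(-\frac12,1-\nu)+\mathrm B(\nu+\frac12,1-\nu)}3=\frac{1-\cos\pi\nu}3\,\mathrm B(\nu+\tfrac12,1-\nu).
   $$
   Here $\mathrm B$ is the analytically continued beta function, and the last step uses the reflection formula. The factor $\psi$ lowers this value by
   $$
   \int_1^\infty(1-t^{\nu-1})\int_0^{1/t}z\,|1-t/z|^{-\nu}\,dz\,dt\ge\frac{1-\nu}{(1+2\nu)(2+\nu)^2},
   $$
   because $|1-t/z|^{-\nu}\ge(z/t)^\nu$ in this range. At $\nu=1/5$ we have $\mathrm B(0.7,0.8)<1.71$ and $1-\cos(\pi/5)<0.191$. Hence
   $$
   F<0.109-0.118<0.\tag{3.3}
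   $$
   By continuity of the explicit bounds, we can fix $\nu>1/5$ for which (3.2) and (3.3) still hold.

3. *An averaged inequality.* For $t\le1$, the fact that $\varphi\ge1$ on $[1,\infty)$ gives $t\int_0^{1/t}\varphi\le1+Ft$. For $t\ge1$, (3.1) and (3.2) bound the same average by $\psi(t)$ times a constant less than one.

   Let $\omega(z)=\min(z,z^{-3/2})$ and $\tilde\varphi=\varphi+\eta\omega$. The average $t\int_0^{1/t}\omega$ is at most $5t/2$ for $t\le1$, and equals $1/(2t)\le\psi(t)$ for $t\ge1$. So for a small fixed $\eta>0$,
   $$
   \int_0^1\tilde\varphi(c/t)\,dc\le\big(1-\eta\min(1,t)\big)\psi(t),\qquad t>0.\tag{3.4}
   $$

4. *The function $\Phi$.* Set $\Phi(z)=\tilde\varphi(z)\psi(\ell z)$. Then
   $$
   \mathcal K\Phi(z)=(1-\lambda)^{-\nu}\int_0^1|1-c/z^2|^{-\nu}\,\psi(c/z)\,\tilde\varphi\Big(\frac c{\ell z}\Big)\,dc .
   $$
   For $z\ge\ell^{-3/8}$ and $\ell$ small, (3.4) and $\tilde\varphi(z)\ge1$ give
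   $$
   \mathcal K\Phi(z)\le(1+C\ell^{3/4})(1-\eta\ell^{5/8})\psi(\ell z)\le(1-\tfrac12\eta\ell^{5/8})\Phi(z).
   $$
   For $z\le\ell^{-3/8}$ we have $\Phi(z)=\tilde\varphi(z)$. We use $\tilde\varphi(u)\le1+C\min(1,u^{-3/2})$ together with
   $$
   \sup_{y>0}\int_0^\infty|1-u/y|^{-\nu}\min(1,u^{-3/2})\,du<\infty,
   $$
   which follows by splitting at $|u-y|=y/2$. Since $\varphi(z)\le Cz$, this yields
   $$
   \mathcal K\Phi(z)\le(1+C\ell)\big(\varphi(z)+C\ell z\big)\le\varphi(z)+C\ell z\le\Phi(z)-\tfrac12\eta\,\omega(z).
   $$
   The last inequality holds for small $\ell$ because $\ell z/\omega(z)\le\ell^{1/16}$. Thus $\Phi$ has the required property. □

**Example 3.2.** There are absolute constants $\Lambda_1>\Lambda_2>1$ with the following property. Let $A_0$ be any symmetric positive definite matrix of norm one, for instance a scaled discrete Laplacian, and let $A=\mathrm{diag}(\Lambda_1,\Lambda_2,A_0)$. This changes the condition number only by the factor $\Lambda_1$. From every regular initial residual, RSDOM almost surely has $N_\infty\ge\kappa^{3/5}/C$, with an absolute constant $C$.

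### 3.2. An upper bound in three variables

The linear lower bound for $a\ge2$ does not extend to uniform weights. In the smallest case of (1.4), the cost of RSDOM lies between two powers of $\kappa$ with exponents strictly between $1/2$ and $1$.

**Theorem 3.3.** *Fix $0<\lambda<1$ and let $A=\mathrm{diag}(1,\lambda,1/\kappa)$. There are $1/2<\gamma\le\gamma'<1$ such that, for all sufficiently large $\kappa$ and every $\mathbf r_0$ with three nonzero components, RSDOM almost surely satisfies $\kappa^\gamma\le N_\infty\le\kappa^{\gamma'}$.*

*Proof.* The lower bound follows from Theorem 2.4, with a slightly smaller exponent to absorb the constant. For the upper bound, write $\varepsilon=1/\kappa$, $x=p_1/p_0$, $w=p_2/p_0$ and $\ell=\lambda/(1-\lambda)$. One step depends continuously on $(x,w,\varepsilon,c)$ for $x>0$, including at $w=0$ and $\varepsilon=0$. Let

$$
\mathcal R=\{\ell/4<x<\ell/2,\ 0\le w<w_*\},
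$$

with $w_*$ a small constant.

1. *Reducing $w$.* When $w=\varepsilon=0$, the weight $c^*=x/\ell$ gives $\alpha=1/\lambda$. The subsequent weight $c^{**}=(3x/(8\ell))^{1/2}$ then brings $x$ to $3\ell/8$. For small $w_*$ and $\varepsilon$, redefine $c^*$ as the nearby weight that gives $\alpha=1/\lambda$ exactly.

   By continuity there is a fixed $\eta>0$ such that, from any state in $\mathcal R$, weights with $|c-c^*|\le\eta$ and $|c'-c^{**}|\le\eta$ return $x$ to $(\ell/4,\ell/2)$. They multiply $w$ by at most $C(c-c^*)^2$. Decrease $\eta$ so that $C\eta^2\le1$. The events
   $$
   \eta2^{-i-1}<|c-c^*|\le\eta2^{-i},\qquad|c'-c^{**}|\le\eta,\qquad i\ge1,
   $$
   are disjoint. The $i$th has probability $2\eta^22^{-i}$ and returns the state to $\mathcal R$ with $w$ divided by at least $4^i$.

   Choose an integer $J>\eta^{-2}$ and then $0<\nu<1$ with $\sum_{i=1}^J2\eta^22^{-(1-\nu)i}\ge1$. Let $\pi_n$ be the infimum, over starting states in $\mathcal R$, of the probability of reaching within $2n$ steps a state in $\mathcal R$ with $w$ divided by at least $4^n$. Set $\pi_n=1$ for $n\le0$. Then
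   $$
   \pi_n\ge\sum_{i=1}^J2\eta^22^{-i}\pi_{n-i},\qquad n\ge1,
   $$
   and induction gives $\pi_n\ge2^{-\nu(n+J)}$ for $n>-J$. Thus a state in $\mathcal R$ with $w\le\varepsilon$ is reached within $C\log\kappa$ steps with probability at least $\kappa^{-\nu/2}/C$.

2. *A long step.* At such a state the OM step is $1+O(\varepsilon)$. A weight $c\le\sqrt\varepsilon$ therefore makes both $x$ and $w$ at most $C\varepsilon$. If the next weight is at least $1/2$, the next step is at least $\kappa/C$, and it reduces $\xi$ by a fixed factor. These two draws have probability $\kappa^{-1/2}/2$.

3. *Entering $\mathcal R$.* Take $s$, $\delta$ and $N$ as in Proposition 2.3. Start in the compact set $\{D\ge\delta\}$, first with $\varepsilon=0$. Repeated weights $c=0$ perform OM on the two outliers, which drives $x$ and $w$ to zero while keeping them positive. Eventually $\rho<\lambda<\rho_2/\rho$, so some weight gives $\alpha=1/\lambda$ and hence $w=0$. Two steps of (2.5) can then take $x$ to $3\ell/8$.

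   By continuity, nearby weights, nearby initial states and small $\varepsilon$ also lead into $\mathcal R$. By compactness, for small $\varepsilon$ the chain reaches $\mathcal R$ from any state in $\{D\ge\delta\}$ within $C$ steps with probability at least $1/C$.

4. *Repeating the attempt.* We have shown that from $\{D>\delta\}$, within $n_*=\lceil C\log\kappa\rceil$ steps, $\xi$ is reduced by a fixed factor with probability at least $\kappa^{-(1+\nu)/2}/C$.

   By Proposition 2.3 and $D^{-s}\ge1$, the probability of avoiding $\{D>\delta\}$ up to time $jN$ is at most $2^{-j}D_0^{-s}$. Let $T_0$ be the first visit to this set, and let $T_{i+1}$ be the first visit at or after $T_i+n_*$. Lemma 2.1 gives
   $$
   \mathbb P(T_{i+1}-T_i>n_*+jN\mid\mathcal F_{T_i})\le2^{-j}C^{n_*}\delta^{-s}.
   $$
   So these increments have conditional second moments at most $Cn_*^2$. The strong law for martingale differences now gives, almost surely,
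   $$
   \limsup_i\frac{T_i}i\le C\log\kappa,\qquad\liminf_i\frac1i\log\frac{\xi_0}{\xi_{T_i}}\ge\frac{\kappa^{-(1+\nu)/2}}C .
   $$
   For $T_i\le k<T_{i+1}$, (1.3) gives $\|\mathbf r_k\|\le\sqrt\kappa\,\|\mathbf r_{T_i}\|\le\sqrt{\kappa/\delta}\;\xi_{T_i}$. Hence $N_\infty\le C\kappa^{(1+\nu)/2}\log\kappa$, and any $\gamma'\in((1+\nu)/2,1)$ will do. □

## 4. Conclusions

The bound of order $\kappa$ for RSDOM in [2] cannot be replaced by one of order $\sqrt\kappa$, nor by any power below $\kappa^{3/5}$. The obstruction needs neither a special initial residual nor a special bulk. Two outlying eigenvalues suffice, provided they are well separated from each other and from the rest.

Avoiding cycles is not enough to improve the order. On the three-variable problems of Theorem 3.3, uniform weights gain a power of $\kappa$ over the linear bound. Weights that are uniform on $[0.01,1]$ avoid cycles just as well, yet gain at most a constant factor. The improvement depends on the rare steps that lie very close to Orthomin.

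We have not determined the exact worst-case exponent of RSDOM, which lies in $[3/5,1]$. The separation constants $\varepsilon_0$ and $\lambda_*$ are not explicit. The gap in (1.4) also excludes the unmodified Poisson matrix of [2], for which the order of RSDOM remains open.
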